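# The Min-Max Risk of Distributed Heterogeneous Linear Regression with Intermittent Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

Patel et al. (2024) asked which algorithms are min-max optimal for distributed Gaussian linear regression under covariate shift and concept shift. We answer this question in the proportional regime, where each of $M$ machines holds $n=\alpha d$ samples and $d\to\infty$. Our lower bounds cover every protocol that sends $o(d^2)$ bits, with arbitrary local computation. The matching algorithms send one vector per machine per round.

The number of rounds is governed by one effective heterogeneity parameter. It equals the covariate shift $\tau$ when $n>d$, and $\tau+H\log^2(d/n)/\log^2M$ when $n<d$, where $H$ is the smoothness. In particular, for identically distributed data with a large condition number $\kappa$, one round suffices above this threshold. Below it, $\Theta\big(\sqrt\kappa\,\frac{\log(d/n)}{\log M}\log\frac1\varepsilon\big)$ rounds are necessary and sufficient for any accuracy $\varepsilon$ above the statistical limit. This determines how much local computation can save over accelerated gradient descent.

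## 1 Introduction

We study least squares on $M$ machines,

$$\min_{x\in\mathbb R^d}\Big(F(x):=\frac1M\sum_{m\in[M]}F_m(x)\Big),\qquad F_m(x):=\tfrac12\,\mathbb E_{(\beta,y)\sim\mathcal D_m}(y-\langle x,\beta\rangle)^2. \tag{1}$$

Each machine has its own Gaussian covariate distribution and its own true linear model. The machines communicate $R$ times and draw $K$ samples per round, so each has $n=KR$ samples in total. Methods such as local SGD try to reduce $R$ by doing more work between communications.

Patel et al. (2024) showed that first-order heterogeneity at the optimum cannot explain why this works, and they identified the Hessian dissimilarity $\tau$ as a missing parameter. They left a conjecture about local SGD and an open problem. On the conjecture, Patel et al. (2026) have established the benefit of small $\tau$ for general convex objectives. The open problem is to find the min-max optimal algorithms for (1) in each regime of covariate shift and concept shift.

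Existing lower bounds do not settle it.

- Arjevani and Shamir (2015) prove an error of $\tau B^2/R^2$ for algorithms satisfying a span condition. They note that their instances do not arise from identically distributed data, and they ask for multi-round bounds without the span condition.
- Lee et al. (2017) treat randomly partitioned finite sums, also for a restricted class of algorithms.
- Woodworth et al. (2021) use a non-quadratic objective and a specially designed oracle. Novoselov et al. (2026) study how the choice of oracle matters under interpolation.
- The unrestricted bit lower bounds of Alistarh and Korhonen (2020) do not grow with the condition number.

For homogeneous quadratics with uniformly bounded gradient noise, communication is no obstacle at all (Woodworth et al., 2020). This suggests that $\tau$ alone determines the number of rounds in (1). We show that it does so only when each machine has more samples than dimensions. Our main findings are the following.

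**1. A single formula gives the min-max risk.** Theorem 1 determines the risk, up to constants, in terms of the numbers of machines, samples and rounds, the two shifts, the noise and the curvature. Covariate shift costs rounds. Concept shift enters only the statistical terms.

**2. Identically distributed data can require many rounds.** The main lower bound (Theorem 2 and Proposition 1) can be summarized as follows.

> *If each machine has fewer samples than dimensions, no protocol with subquadratic communication saves more than a factor of order $\log M/\log(d/n)$ in rounds over accelerated gradient descent. This holds even for i.i.d. Gaussian data with arbitrarily small label noise.*

The machines' inputs are strongly dependent here, since half of the machines together could solve the problem. Splitting them into two parties therefore proves nothing, and we need a different argument.

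**3. This saving is attained.** Each machine applies a debiased polynomial of its sample covariance, and the results are averaged (Theorem 3). The sample covariance is singular, so no machine has a good preconditioner. The average is nevertheless a good one.

**Notation.** We write $\|x\|_A^2=x^\top Ax$, $\operatorname{tr}=\operatorname{Tr}/d$ and $P^\perp=I-P$. The matrix norm $\|\cdot\|$ is the spectral norm, and $A^+$ is the pseudo-inverse. The symbols $\lesssim$ and $\asymp$ hide constants depending only on the number $\delta$ in Theorem 1. For matrices they refer to the semidefinite order. "With high probability" means with probability tending to one as $d\to\infty$.

## 2 Setting and Preliminaries

| Result | Scope | Term that depends on $R$ (for $\mu=0$) |
|---|---|---|
| Accelerated gradient descent | Upper bound | $HB^2/R^2$ |
| Arjevani and Shamir (2015) | Lower bound, span algorithms | $\tau B^2/R^2$ |
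| Patel et al. (2024) | Lower bound, zero-respecting algorithms, $\tau\asymp H$ | $HB^2/R^2$ |
| Theorem 1, $n>d$ | Both bounds, all subquadratic protocols | $\tau B^2/R^2$ |
| Theorem 1, $n<d$ | Both bounds, all subquadratic protocols | $\Big(\tau+H\frac{\log^2(d/n)}{\log^2M}\Big)B^2/R^2$ |

*Table 1: Earlier and new bounds on the error caused by limited communication.*

Machine $m$ holds $n=\lfloor\alpha d\rfloor$ independent samples. The covariate $\beta$ is Gaussian, with arbitrary mean and second moment $A_m=\mathbb E\beta\beta^\top$. The label is $\langle x_m^\star,\beta\rangle$ plus independent centered Gaussian noise of variance at most $\sigma^2$. Let $A=\frac1M\sum_mA_m$, and let $x^\star$ be a minimizer of $F$. Then $F(x)-F(x^\star)=\frac12\|x-x^\star\|_A^2$.

**Assumption 1 (Regularity).** $A\succeq\mu I$ for some $\mu\ge0$, and $\|x^\star\|\le B$. For all $m$, $A_m\preceq HI$ and $\|x_m^\star\|\le B$.

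**Assumption 2 (Covariate Shift).** $\|A_m-A_l\|\le\tau$ for all $m,l$, where $\tau\le H$.

**Assumption 3 (Concept Shift).** $\|x_m^\star-x^\star\|_{A_m}^2\le\zeta_\star^2/H$ for all $m$, where $\zeta_\star\le HB$.

**Remark 1.** We have $\|\nabla F_m(x^\star)\|^2\le H\|x_m^\star-x^\star\|_{A_m}^2\le H^2\|x_m^\star-x^\star\|^2$. So Assumption 3 lies between the per-machine forms of the two definitions of $\zeta_\star$ in Patel et al. (2024). It remains meaningful when $A_m$ is singular.

In each of $R$ rounds, every machine broadcasts a bit string of a fixed length. The string may be any measurable function of its samples, the earlier messages and shared randomness. Machine 1 then outputs $\hat x$. A sequence of such protocols, indexed by $d$, is *subquadratic* if the message length is $o(d^2)$. Some restriction is needed, because $O(d^2\log d)$ bits suffice to send the normal equations. With all other parameters fixed, the min-max risk is

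$$\mathcal R:=\inf_{\text{subquadratic protocols}}\ \limsup_{d\to\infty}\ \sup_{\text{instances}}\ \mathbb E\big[F(\hat x)-F(x^\star)\big].$$

Let $N:=M\alpha$ be the number of pooled samples per dimension. Define

$$\theta:=\frac{\max\{\log(1/\alpha),0\}}{\log M},\qquad \lambda:=\tau+H\theta^2,$$

$$\Phi(\mu):=\frac{\lambda B^2}{R^2}\,e^{-R\sqrt{\mu/\lambda}}+\frac{\sigma^2}{N}+\begin{cases}\dfrac{\zeta_\star^2}{HN}+\dfrac{\tau B^2}{N}\,\mathbf 1\Big[\mu\le\dfrac\tau N\Big],&\alpha<1,\\[3mm]\min\Big\{\dfrac{\zeta_\star^2}{HN},\ \tau B^2\Big\},&\alpha>1.\end{cases}$$

**Theorem 1 (Min-max risk).** *For each $\delta\in(0,\frac12]$ there are constants $c,C,C_0>0$ such that the following holds. Let $M,R\ge2$, $\sigma>0$, $\lambda>0$ and $0\le\mu\le c\lambda$. Suppose that $\alpha\ge1+\delta$ or $C_0/M\le\alpha\le1-\delta$. Then*

$$c\,\min\{HB^2,\Phi(C\mu)\}\ \le\ \mathcal R\ \le\ C\,\min\{HB^2,\Phi(c\mu)\}.$$

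Section 3 gives the lower bound, which holds even with $\liminf$ in the definition of $\mathcal R$. Section 4 gives the upper bound.

**Remark 2 (Samples arriving in rounds).** The lower bound remains valid if only $K$ samples arrive per round. If $R\ge8/\delta$, the algorithm can collect samples until the last $\lfloor\delta R/4\rfloor$ rounds. This changes only the constants.

## 3 Limits of Local Computation with Few Local Samples

Suppose all machines have covariance $W^\top W$. The data matrix of machine $m$ is then $G_mW$ for an $n\times d$ Gaussian matrix $G_m$. So the machine sees $W$ only through a projection of rank $n$. This leads to the following problem.

Let $V$ be a Haar-distributed orthogonal matrix, and let $u$ be a public, uniformly random unit vector. For $\gamma\in(0,1)$, put

$$W=I-\gamma V,\qquad x^\circ=W^{-1}u=\sum_{t\ge0}\gamma^tV^tu,\qquad D=(1-\gamma^2)^{-1/2}.$$

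Then $\|x^\circ\|\to D$ in probability. Machine $m$ receives

$$Y_m=P_mV+\nu Z_m. \tag{2}$$

Here $P_m$ is a public orthogonal projection, and $Z_m$ has i.i.d. $\mathcal N(0,1/d)$ entries. The objects $V,u,Z_1,\dots,Z_M$ are independent. The ranges of the $P_m$ may overlap in any way.

**Theorem 2 (Linear systems with overlapping views).** *Fix $M,R\ge1$, $\nu>0$ and $\alpha,\gamma\in(0,1)$. Let $k$ be an integer with $M\alpha^k\le\frac1{256}$ and $\gamma^k\ge\frac34$. Let the $P_m$ be deterministic, with rank at most $(\alpha+o(1))d$. Then every subquadratic $R$-round protocol with $\|\hat x\|\le2D$ satisfies*

$$\liminf_{d\to\infty}\mathbb E\|\hat x-x^\circ\|^2\ \ge\ \tfrac14\,\gamma^{4k(R+1)}D^2 .$$

In words, a round advances the chain $u,Vu,V^2u,\dots$ by $O(k)$ steps, however small the noise $\nu$ is.

The proof (Appendix A.1) has two ingredients.

1. The log-likelihood of a transcript is a sum over machines. The gradient of each summand is a matrix of effective rank $o(d)$ that the machine knew one round earlier. Integration by parts then shows that if $\psi$ is hidden from all machines, $P_m^\perp V\psi$ stays hidden from machine $m$ for one more round.
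2. The ranges of the $M$ tensor powers $P_m^{\otimes k}$ span at most a fraction $M\alpha^k$ of $(\mathbb R^d)^{\otimes k}$. So most of $V^k$ passes through a factor $P_m^\perp$, for every $m$ at once.

The chain is a linear analogue of pointer chasing (Nisan and Wigderson, 1993). Bounding the score of a message by its length is an idea from Barnes et al. (2020). The integration by parts is of the Schwinger–Dyson type used in random matrix theory. Fixing the number of rounds as $d\to\infty$ follows Celentano et al. (2020).

**Proposition 1.** *Under the conditions of Theorem 1,*

$$\mathcal R\gtrsim\frac{\lambda B^2}{R^2}\,e^{-CR\sqrt{\mu/\lambda}}.$$

*The hard instances have $x_m^\star=x^\star$ for all $m$. When $H\theta^2\ge\tau$, all machines have the same distribution.*

### 3.1 The Statistical Cost of Heterogeneity

The other terms of $\Phi$ remain even if the machines pool their data.

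**Proposition 2.** *Under the conditions of Theorem 1, the limiting worst-case risk of every estimator is at least a constant times each of the following:*

1. *$\min\{HB^2,\sigma^2/N\}$;*
2. *$\zeta_\star^2/(HN)$, if $\alpha<1$;*
3. *$\tau B^2/N$, if $\alpha<1$ and $\mu\le\tau/(4N)$;*
4. *$\min\{\zeta_\star^2/(HN),\tau B^2\}$, if $\alpha>1$.*

Propositions 1 and 2, proved in Appendices A.2 and A.3, give the lower bound in Theorem 1.

## 4 Beating Accelerated Gradient Descent with Debiased Local Polynomials

Let $\hat A_m$ and $\hat b_m$ be the sample averages of $\beta\beta^\top$ and $y\beta$ on machine $m$. Let $\hat A$ and $\hat b$ be their averages over machines. Each machine builds a symmetric matrix $Q_m$, and we put $Q=\frac1M\sum_mQ_m$. Multiplying a public vector by $\hat A$ or by $Q$ takes one round. Our goal is $Q\asymp(A+\lambda I)^{-1}$.

When $n>d$, the choice $Q_m=(\hat A_m+\tau I)^{-1}$ works. This is the statistical preconditioning of DANE, DiSCO and GIANT (Shamir et al., 2014; Zhang and Xiao, 2015; Wang et al., 2018).

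When $n<d$, local inverses are badly biased, and averaging does not remove the bias. We use polynomials instead.

**Lemma 1 (Debiasing).** *Let $\alpha<1$ and $q(x)=\sum_{j\le k}q_j(x/H)^j$. From $\hat A_m$ alone, machine $m$ can compute a polynomial $Q_m$ in $\hat A_m$ such that, with high probability,*

$$\Big\|\frac1M\sum_m\big(Q_m-q(A_m)\big)\Big\|\lesssim\frac{(60/\alpha)^k}{\sqrt M}\sum_j|q_j|.$$

The machines can therefore afford a degree $k\asymp1/\theta$, which matches the limit in Theorem 2. Related ideas are the unbiased estimation of polynomials of a covariance matrix (Kong and Valiant, 2018) and the correction of inversion bias (Dereziński and Mahoney, 2019; Zhang and Pilanci, 2023).

The algorithm starts from

$$x_0=Q\hat b\quad(\alpha<1),\qquad x_0=\frac1M\sum_mQ_m\hat b_m\quad(\alpha>1). \tag{3}$$

It then runs a preconditioned polynomial iteration on $\hat A_\rho=\hat A+\rho I$:

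$$\hat x=x_0+\tilde p(Q\hat A_\rho)\,Q\,(\hat b-\hat A_\rho x_0). \tag{4}$$

Appendix B specifies $q$, $\rho$ and $\tilde p$.

**Theorem 3.** *Under the conditions of Theorem 1, the output (4) can be computed in $R$ rounds with $O(d\log d)$ bits per machine per round. Its limiting worst-case risk is at most a constant times*

$$\frac{\lambda B^2}{R^2}e^{-cR\sqrt{\mu/\lambda}}+\frac{\sigma^2+\zeta_\star^2/H}{N}+\frac{\tau B^2}{N}\,\mathbf 1\Big[\alpha<1,\ c\mu\le\frac\tau N\Big].$$

*If $\alpha>1$, the point $x_0$ takes one round, and its limiting risk is $\lesssim\tau B^2+\sigma^2/N$.*

The zero vector has risk at most $HB^2/2$. Choosing whichever of $0$, $x_0$ and $\hat x$ has the best guarantee gives the upper bound in Theorem 1.

## 5 Interpreting the Rate

Solving Theorem 1 for $R$ gives the round complexity of i.i.d. regression.

**Corollary 1.** *Let $\tau=\zeta_\star=0$, $\kappa=H/\mu$ and $0<C\sigma^2/N\le\varepsilon\le c\mu B^2$. If $\alpha\ge1+\delta$, one round achieves risk $\varepsilon$. If $C_0/M\le\alpha\le1-\delta$ and $\kappa\ge C/\theta^2$, the least number of rounds that achieves risk $\varepsilon$ is*

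$$\Theta\Big(\sqrt\kappa\;\frac{\log(d/n)}{\log M}\;\log\frac{\mu B^2}{\varepsilon}\Big).$$

*Proof.* For the first claim, use $x_0$ with a sufficiently small positive ridge parameter in place of $\tau$. For the second, the first term of $\Phi$ equals $\mu B^2e^{-s}/s^2$ with $s=R/(\theta\sqrt\kappa)$. ∎

Theorem 1 also identifies an optimal method in each regime.

**Large covariate shift or very few local samples.** If $\tau\asymp H$ or $n\le d/M^{\Omega(1)}$, then $\lambda\asymp H$. An accelerated gradient method on the pooled sample, with no local updates, is optimal.

**Moderately few local samples.** If $n$ is a fixed fraction of $d$ below one, local computation saves a factor of order $\min\{\log M,\sqrt{H/\tau}\}$ in rounds. A factor $\log M$ also appears in the lower bound of Woodworth et al. (2021). For regression it is attained by an algorithm.

**Many local samples.** If $n>d$, local solves save a factor of order $\sqrt{H/\tau}$. If also $\tau B^2\le\zeta_\star^2/(HN)$, one-shot averaging (see Dobriban and Sheng, 2021) is optimal however many rounds are available. Its bias is then within a constant factor of the unavoidable statistical error.

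## 6 Discussion

In regression, a shortage of local samples acts as a second source of heterogeneity, of size $H\log^2(d/n)/\log^2M$. Models with uniformly bounded gradient noise miss it, because in regression the gradient noise grows with the distance to the optimum.

Our results have four limitations.

- They are asymptotic in $d$, with $M$ and $R$ fixed. We do not show that a dimension polynomial in $M$ and $R$ suffices.
- The constants degrade as $n/d\to1$, and we exclude the window where $Mn$ is comparable to $d$ and $n<d$.
- For $\mu>c\lambda$ the method converges geometrically, but we do not determine the best ratio.
- Our $\mu$ is the strong convexity of $F$, whereas the regression section of Patel et al. (2024) requires it of every $F_m$. The upper bounds, the $H\theta^2$ lower bound and Corollary 1 hold under that requirement. Our hard instances for the terms $\tau B^2/R^2$ and $\tau B^2/N$ have singular $A_m$, and these terms can be smaller in the narrower class.

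## References

- D. Alistarh and J. Korhonen. Towards tight communication lower bounds for distributed optimisation. arXiv:2010.08222, 2020.
- Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.
- L. Barnes, Y. Han and A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. JMLR, 2020.
- M. Celentano, A. Montanari and Y. Wu. The estimation error of general first order methods. COLT, 2020.
- B. Collins and P. Śniady. Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. Comm. Math. Phys., 2006.
- M. Dereziński and M. Mahoney. Distributed estimation of the inverse Hessian by determinantal averaging. NeurIPS, 2019.
- E. Dobriban and Y. Sheng. Distributed linear regression by averaging. Ann. Statist., 2021.
- W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. NeurIPS, 2018.
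- J. Lee, Q. Lin, T. Ma and T. Yang. Distributed stochastic variance reduced gradient methods by sampling extra data with replacement. JMLR, 2017.
- N. Nisan and A. Wigderson. Rounds in communication complexity revisited. SIAM J. Comput., 1993.
- K. Novoselov, Y. Dorn, D. Dvinskikh and A. Gasnikov. The minimax complexity of federated optimization under interpolation: the role of oracle models. arXiv:2610.38354, 2026.
- K. K. Patel, M. Glasgow, A. Zindari, L. Wang, S. Stich, Z. Cheng, N. Joshi and N. Srebro. The limits and potentials of local SGD for distributed heterogeneous learning with intermittent communication. COLT, 2024.
- K. K. Patel, R. Islamov, S. Stich, A. Lucchi, E. Gorbunov and L. Wang. What's in a smoothness constant? Tighter rates for local SGD with bounded second-order heterogeneity. arXiv:2607.14731, 2026.
- O. Shamir, N. Srebro and T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. ICML, 2014.
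- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- S. Wang, F. Roosta-Khorasani, P. Xu and M. Mahoney. GIANT: globally improved approximate Newton method for distributed optimization. NeurIPS, 2018.
- B. Woodworth et al. Is local SGD better than minibatch SGD? ICML, 2020.
- B. Woodworth, B. Bullins, O. Shamir and N. Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. COLT, 2021.
- F. Zhang and M. Pilanci. Optimal shrinkage for distributed second-order optimization. ICML, 2023.
- Y. Zhang and L. Xiao. DiSCO: distributed optimization for self-concordant empirical loss. ICML, 2015.

## A Missing Details from Section 3

### A.1 Proof of Theorem 2

By averaging, we may assume the protocol is deterministic. Let $\mathcal A$ be the set of noncommutative real polynomials in $P_1,\dots,P_M$, with coefficients independent of $d$. Pass to a subsequence of dimensions that attains the $\liminf$ and along which $\varphi(a):=\lim\operatorname{tr}a$ exists for every $a\in\mathcal A$. For a bounded sequence of random vectors, put $\|\psi\|_*=\limsup(\mathbb E\|\psi\|^2)^{1/2}$.

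**Step 1: words.** A *word* of length $j\ge0$ is a product

$$w=a_jV^{e_j}a_{j-1}\cdots a_1V^{e_1}a_0,\qquad a_i\in\mathcal A,\quad e_i=\pm1 .$$

It is *positive* if all $e_i=1$. It is *reduced* if $\varphi(a_i)=0$ whenever $1\le i<j$ and $e_{i+1}\ne e_i$.

A Haar orthogonal matrix is asymptotically $*$-free from any bounded family of deterministic symmetric matrices with convergent moments. Its nonzero powers have vanishing normalized trace (Collins and Śniady, 2006). Splitting each $a_i$ into its scalar and centered parts therefore gives

$$\operatorname{tr}w\to0\ \text{ in probability, for every reduced word of length at least }1. \tag{5}$$

Since $u$ is uniform, $u^\top wu-\operatorname{tr}w\to0$ in probability for every word.

Let $\mathcal E$ be the span of the reduced words with $j\ge1$ and $e_1=1$, and let $\mathcal B=\mathcal A+\mathcal E$. Then

$$\mathcal Bw\subseteq\mathcal B\ \text{ for positive }w,\qquad V^\top\mathcal E\subseteq\mathcal B. \tag{6}$$

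The first inclusion holds because the concatenation is reduced. For the second, the product is already reduced if $e_j=-1$. If $e_j=1$, split $a_j$. Its centered part gives a reduced word, and its scalar part cancels the leftmost $V$.

Let $\mathcal U$ be the span of the vectors $wu$ with $w$ positive. Equip it with $\langle\psi,\psi'\rangle_*=\lim\mathbb E\langle\psi,\psi'\rangle$. Centering $a^\top a'$ and using (5) gives

$$\langle aV\psi,a'V\psi'\rangle_*=\varphi(a^\top a')\,\langle\psi,\psi'\rangle_* \qquad(\psi,\psi'\in\mathcal U). \tag{7}$$

By (5) and (7), these limits exist, and positive words of different lengths give orthogonal vectors. Let $\overline{\mathcal U}$ be the Hilbert space completion. Positive words act boundedly on it.

**Step 2: tests and scores.** Let $\Pi_r$ be the transcript of the first $r$ rounds. An *$(m,r)$-test* is a sequence of $d\times d$ matrices $T$, each a function of $(u,P_mV,Z_m,\Pi_r)$, with $\|T\|\le1$ and $\mathbb E\|T\|_F^2=o(d)$. Define the seminorms

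$$[\psi]_{m,r}=\sup_{T}\|T\psi\|_*\le\|\psi\|_*,\qquad[\psi]_{m,-1}=0 .$$

If $L$ is an element of $\mathcal A$, or $P_mV$, or $V^\top P_m$, then $[L\psi]_{m,r}\le\sup\|L\|\cdot[\psi]_{m,r}$.

For $w\in\mathcal B$, the map $\psi\mapsto[w\psi]_{m,r}$ extends continuously to $\overline{\mathcal U}$. The vectors *hidden after $r$ rounds* are

$$\mathcal H_r=\{\psi\in\overline{\mathcal U}:\ [w\psi]_{m,r}=0\text{ for all }m\in[M],\ w\in\mathcal B\}.$$

This is a closed subspace. By (6) it is invariant under positive words. Also $\mathcal H_{-1}=\overline{\mathcal U}$.

Fix $r\ge1$ and a possible transcript $\pi$ of $r$ rounds. Let $p_l(\pi\mid X)$ be the probability that machine $l$, with input $X+\nu Z_l$, sends its messages in $\pi$ when it is shown the earlier messages in $\pi$. The dependence on $u$ is suppressed. This function is smooth in $X$, and it is either positive or identically zero. The $Z_l$ are independent, so

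$$\Pr(\Pi_r=\pi\mid V,u)=\prod_lp_l(\pi\mid P_lV).$$

Differentiating the Gaussian density gives

$$\Xi_l:=\frac\nu d\,\nabla\log p_l(\Pi_r\mid P_lV)=\mathbb E[Z_l\mid V,u,\Pi_r].$$

This matrix has three properties.

- It depends only on $u$, $P_lV$, $\Pi_{r-1}$ and machine $l$'s own message in round $r$. So it is a function of $(u,P_lV,Z_l,\Pi_{r-1})$.
- A standard Gaussian vector $g$ and an event $E$ satisfy $\|\mathbb E[g\mid E]\|^2\le2\log(1/\Pr E)$. Also $\mathbb E\log(1/p_l)$ is at most the entropy of $\Pi_r$, which is $o(d^2)$. Hence $\mathbb E\|\Xi_l\|_F^2=o(d)$.
- By Jensen's inequality, $\mathbb E(\|\Xi_l\|-3)_+^2\le\mathbb E(\|Z_l\|-3)_+^2\to0$.

Thus $\Xi_l/\max\{3,\|\Xi_l\|\}$ and its transpose are $(l,r-1)$-tests. For bounded $y$, it follows that

$$\|\Xi_ly\|_*\le3[y]_{l,r-1},\qquad\|\Xi_l^\top P_ly\|_*\le3[y]_{l,r-1}. \tag{8}$$

For $r=0$ we have $\Xi_l=0$, so (8) still holds.

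**Step 3: one more round.**

**Lemma 2.** *If $r\ge0$ and $\psi\in\mathcal H_{r-1}$, then $[wP_m^\perp V\psi]_{m,r}=0$ for all $m$ and all $w\in\mathcal B$.*

*Proof.* Write $P=P_m$ and $p=\varphi(P^\perp)\ge1-\alpha>0$. Consider the rotations $V\mapsto e^{t\Omega}V$, where $\Omega$ is antisymmetric and $\Omega=P^\perp\Omega P^\perp$. They preserve Haar measure and fix $PV$. For fixed $(u,Z_m,\pi)$, they therefore fix every $(m,r)$-test, and also the event that machine $m$'s messages agree with $\pi$. The derivatives are $\partial_\Omega V=\Omega V$ and $\partial_\Omega V^\top=-V^\top\Omega$.

Let $\phi,y\in\operatorname{range}P^\perp$ be finite sums of products of words and tests applied to $u$. The product rule gives $\partial_\Omega y=\sum_sL_s\Omega y_s$, with one term for each occurrence of $V^{\pm1}$. For an occurrence of $V$, the matrix $L_s$ is the product of the factors to its left. For an occurrence of $V^\top$, it is minus the product up to and including that occurrence. Define

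$$\mathsf Dy=\sum_s\operatorname{tr}(P^\perp L_s)\,y_s,$$

and define $\mathsf D\phi$ in the same way.

Take an orthonormal basis $(f_i)$ of $\operatorname{range}P^\perp$. Let $\partial_{ij}$ be the derivative along $f_if_j^\top-f_jf_i^\top$. In this basis,

$$\sum_{i,j}\phi_i\,\partial_{ij}y_j=\sum_s\Big(\langle P^\perp y_s,L_s\phi\rangle-\operatorname{Tr}(P^\perp L_s)\langle\phi,y_s\rangle\Big).$$

Exchanging the roles of $\phi$ and $y$ changes the sign, so

$$\frac1d\sum_{i,j}\partial_{ij}(\phi_iy_j)=\langle y,\mathsf D\phi\rangle-\langle\phi,\mathsf Dy\rangle+O(1/d).$$

Now integrate by parts against $\prod_{l\ne m}p_l(\pi\mid P_lV)$, and sum over the transcripts $\pi$ that agree with machine $m$. The expectation of the left side becomes

$$-\frac1\nu\sum_{l\ne m}\mathbb E\big\langle\Xi_l,\ P_l(\phi y^\top-y\phi^\top)V\big\rangle .$$

By (8) and Cauchy–Schwarz,

$$\limsup\Big|\mathbb E\big[\langle y,\mathsf D\phi\rangle-\langle\phi,\mathsf Dy\rangle\big]\Big|\le\frac3\nu\,\|\phi\|_*\sum_l\Big([y]_{l,r-1}+[V^\top y]_{l,r-1}\Big). \tag{9}$$

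Let $\psi$ range over $\mathcal U$. Call a vector $z$ that depends linearly on $\psi$ *controlled* if

$$[z]_{m,r}\le\sum_l\sum_i[w_i\psi]_{l,r-1}$$

for finitely many $w_i\in\mathcal B$ that do not depend on $\psi$. Controlled vectors are closed under sums and under multiplication by $\mathcal A$, $PV$ and $V^\top P$. We show that $wP^\perp V\psi$ is controlled for every word $w$ in the spanning set of $\mathcal B$. The lemma then follows by continuity.

In both cases below, $T$ is an arbitrary $(m,r)$-test. Any normalized trace containing $T^\top T$ is $O(\|T\|_F^2/d)$, so it vanishes in $L^1$. In both cases $y\in\mathcal E\psi$. By (6), the sum on the right of (9) therefore has the form required for control.

*Case (a).* Let $y=P^\perp V\xi$, where $V\xi$ is a reduced word in $\mathcal E$ applied to $\psi$. The leftmost $V$ contributes $pV\xi+o(1)$ to $\mathsf Dy$. Every other $L_s$ is a reduced word of positive length, so its contribution vanishes by (5).

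Take $\phi=P^\perp T^\top Ty$, for which $\mathsf D\phi=o(1)$. The left side of (9) is $p\|Ty\|_*^2$, and $\|\phi\|_*\le\|Ty\|_*$. So $P^\perp V\xi$ is controlled.

*Case (b).* Let $y=P^\perp\xi$, where $\xi=aV^e\xi'$ is a reduced word in $\mathcal E$ applied to $\psi$. By (5), $\mathsf Dy=c_0V\xi'+o(1)$. Here $c_0=\varphi(P^\perp a)$ if $e=1$, and $c_0=0$ otherwise. Put

$$z=pV^\top P^\perp\xi-c_0V^\top P^\perp V\xi',\qquad\phi=P^\perp VT^\top Tz .$$

Then $\mathsf D\phi=pVT^\top Tz+o(1)$. The left side of (9) is $\|Tz\|_*^2$, and $\|\phi\|_*\le\|Tz\|_*$. So $z$ is controlled.

We now induct on the length of $w$. A leading factor from $\mathcal A$ may be dropped. Length zero is case (a) with $\xi=\psi$. Otherwise write $w=V^{\pm1}w'$ and $\xi=w'P^\perp V\psi$. The vector $\xi$ is controlled by induction.

If $w=Vw'$, then $V\xi=PV\xi+P^\perp V\xi$ is controlled by case (a).

If $w=V^\top w'$, then $w'$ has positive length, because the rightmost letter of $w$ is $V$. Write $w'=aV^ew''$ and $\xi'=w''P^\perp V\psi$. The vector $\xi'$ is also controlled by induction. By case (b), so is

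$$V^\top\xi=V^\top P\xi+\tfrac1p\big(z+c_0(I-V^\top PV)\xi'\big).\qquad∎$$

**Step 4: a dimension count.** For $\chi=a_k\otimes\cdots\otimes a_1$, put $\hat\chi=a_kV\cdots a_1V$, and extend linearly to $\mathcal A^{\otimes k}$. Regard $\chi$ also as a $d^k\times d^k$ matrix, and let $|\chi|^2=\lim d^{-k}\operatorname{Tr}\chi^\top\chi$. By (7),

$$\|\hat\chi\psi\|_*=|\chi|\,\|\psi\|_*\qquad(\psi\in\overline{\mathcal U}). \tag{10}$$

Let $S=\frac1M\sum_mP_m^{\otimes k}$ and $\chi_L=(I-S)^L$. The spectral distribution of $S$ converges to a measure on $[0,1]$. Since $\operatorname{rank}S\le(M\alpha^k+o(1))d^k$, this measure has mass at least $1-\frac1{256}$ at zero.

By dominated convergence and (10), $\hat\chi_L$ converges in operator norm on $\overline{\mathcal U}$ as $L\to\infty$. Call the limit $\Gamma$, and put $\Gamma'=V^k-\Gamma$. Then

$$\|\Gamma\|\le1,\qquad\|\Gamma'\|\le\tfrac1{16}.$$

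Both operators raise word length by $k$. Both preserve every $\mathcal H_r$, because they are limits of sums of positive words.

We claim that $\Gamma\mathcal H_{r-1}\subseteq\mathcal H_r$. Fix $m$, $w\in\mathcal B$ and $\psi\in\mathcal H_{r-1}$, and split

$$\chi_L=\chi_L(I-P_m^{\otimes k})+\chi_LP_m^{\otimes k}.$$

The first part is a finite sum of elementary tensors, each with a slot of the form $aP_m^\perp$. It therefore maps $\psi$ to a sum of vectors $w_1P_m^\perp Vw_2\psi$, with $w_1,w_2$ positive. Since $w_2\psi\in\mathcal H_{r-1}$ and $ww_1\in\mathcal B$, Lemma 2 shows that this part contributes nothing to $[w\hat\chi_L\psi]_{m,r}$.

For the second part, $P_m^{\otimes k}\preceq MS$ gives

$$|\chi_LP_m^{\otimes k}|^2\le M\max_{0\le s\le1}s(1-s)^{2L}\to0 .$$

Hence $[w\Gamma\psi]_{m,r}=0$, which proves the claim.

**Step 5: conclusion.** Let $J=2R+2$ and $t=kJ$. Expand $V^tu=(\Gamma+\Gamma')^Ju$. Every term with at least $R+1$ factors $\Gamma$ lies in $\mathcal H_R$. Each other term has at least $J/2$ factors $\Gamma'$. So the sum $\eta$ of the other terms satisfies $\|\eta\|_*\le2^J16^{-J/2}=2^{-J}$.

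Let $z=\sum_{j\ge0}\gamma^jV^{j+t}u$. Since $\eta$ is a limit of sums of words of length $t$ applied to $u$, the vectors $V^j\eta$ are orthogonal. Therefore

$$[z]_{1,R}\le\Big\|\sum_j\gamma^jV^j\eta\Big\|_*\le2^{-J}D .$$

Also $\|z\|_*=D$ and $\langle x^\circ,z\rangle_*=\gamma^tD^2$. The matrix whose only nonzero row is $\hat x^\top/(2D)$ is a $(1,R)$-test. Hence

$$\liminf\mathbb E\langle x^\circ-\hat x,z\rangle\ge(\gamma^t-2^{1-J})D^2\ge\tfrac12\gamma^tD^2 .$$

The last step uses $\gamma^t\ge(3/4)^J\ge2^{2-J}$, which holds since $J\ge4$. Cauchy–Schwarz completes the proof. ∎

### A.2 Proof of Proposition 1

Here and in A.3, we use random instances that satisfy the assumptions with high probability. We bound the risk below by $\frac12\lambda_{\min}(A)\|\hat x-x^\star\|^2$, and then project $\hat x$ onto the ball of radius $B$. On valid instances the projection does not increase the distance. After the projection, the exceptional events contribute $o(1)$.

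If $H\theta^2\ge\tau$, put $h=H/5$ and $k=\lceil\log(256M)/\log(1/\alpha)\rceil\le10/\theta$. Otherwise put $h=\tau/5$ and $k=9$. In both cases $h/k^2\ge\lambda/1000$. Set

$$\epsilon=\max\Big\{\frac1{4kR},\ 2\sqrt{\frac\mu h}\Big\},\qquad\gamma=1-\epsilon,\qquad s=\frac B{2D}.$$

Since $\mu\le c\lambda$, we have $\epsilon\le1/(4k)$, and so $\gamma^k\ge3/4$. The singular values of $W$ lie in $[\epsilon,2]$. Take $\nu>0$ small.

*Case $H\theta^2\ge\tau$.* Let $G_m,G_m'$ be independent standard Gaussian $n\times d$ matrices. Give machine $m$ the covariates and labels

$$\sqrt h\,(G_mW+3\nu G_m'),\qquad s\sqrt h\,G_mu .$$

Given $(V,u)$, all samples are i.i.d. and jointly Gaussian. So they follow a linear model with

$$A=h(W^\top W+9\nu^2I),\qquad x^\star=s(W^\top W+9\nu^2I)^{-1}W^\top u .$$

The noise variance is at most the prediction error of $sx^\circ$. This is at most $9h\nu^2s^2/\epsilon^2$, which is below $\sigma^2$ for small $\nu$.

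These data can be generated from (2). Make $G_m$ public, and let $P_m$ project onto its row space. Machine $m$ computes

$$G_m(I-\gamma Y_m)=G_mW-\gamma\nu G_mZ_m .$$

With high probability $\|G_m\|\le3\sqrt d$. The columns of the last term are then independent Gaussians with covariance at most $9\nu^2I$. The machine adds independent noise to make this covariance exactly $9\nu^2I$. Theorem 2 holds for every deterministic sequence of projections, so it also holds on average over the $G_m$.

*Case $\tau>H\theta^2$.* Apply Theorem 2 with two parties and rank fraction $\frac12$. Let $P_1$ and $P_2=I-P_1$ project onto the two halves of the coordinates. The parties simulate $\lceil M/2\rceil$ and $\lfloor M/2\rfloor$ machines.

Party $j$ forms $W_j=P_j(I-\gamma Y_j)$. It draws samples $\beta=\sqrt h\,W_j^\top g$ and $y=s\sqrt h\,g^\top P_ju$, with $g$ standard Gaussian. The matrix $W'=W_1+W_2$ is within $6\nu$ of $W$ with high probability. All machines then share the noiseless model $x^\star=sW'^{-1}u$. Moreover $0\preceq A_m\preceq5hI=\tau I$ and $A\succeq\frac h3W'^\top W'$.

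*Conclusion.* In both cases, with high probability,

$$A\succeq\tfrac14h\epsilon^2I\succeq\mu I,\qquad\|x^\star-sx^\circ\|=O(\nu),\qquad\|x^\star\|\le B,$$

where the constant in $O(\nu)$ does not depend on $d$. So the instance is valid. Apply Theorem 2 to $\hat x/s$, and then let $\nu\to0$. This gives

$$\mathcal R\ge\frac{h\epsilon^2B^2}{128}\,\gamma^{4k(R+1)}\ge\frac{h\epsilon^2B^2}{128}\,e^{-16\epsilon kR}\gtrsim\frac{\lambda B^2}{R^2}\,e^{-CR\sqrt{\mu/\lambda}}.\qquad∎$$

### A.3 Proof of Proposition 2

Each bound is a Gaussian posterior variance.

**1.** Take centered covariates with $A_m=HI$, noise variance $\sigma^2$, and a common model $x^\star\sim\mathcal N(0,\frac{B^2}{4d}I)$. If $X$ is the pooled design, the posterior precision is $\frac{4d}{B^2}I+X^\top X/\sigma^2$. By Jensen's inequality, the Bayes risk is at least $\frac H2(4/B^2+NH/\sigma^2)^{-1}$.

**2.** Take centered covariates with $A_m=HI$, no noise, and $x_m^\star=w+w_m$. The vectors $w,w_1,\dots,w_M$ are i.i.d. $\mathcal N(0,sI/d)$, with $s=\zeta_\star^2/(4H^2)$. Machine $m$ observes $P_mx_m^\star$, where $P_m$ projects onto the span of its covariates. Put $\bar P=\frac1M\sum_mP_m$.

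The posterior covariance of $w$ is $\frac sd(I+M\bar P)^{-1}$. The target $\frac1M\sum_mx_m^\star$ is the sum of an observed vector, the vector $(I-\bar P)w$, and an independent vector. Its posterior variance is therefore at least

$$s\operatorname{tr}\big[(I-\bar P)^2(I+M\bar P)^{-1}\big]\ge s\,\frac{(1-\alpha)^2}{1+N}.$$

The inequality holds because $(1-x)^2/(1+Mx)$ is convex and decreasing on $[0,1]$.

**3.** Let $j=\max\{1,\lfloor1/(2\alpha)\rfloor\}$. Give $j$ machines $A_m=\tau I$, and give the others $A_m=0$. Then $A\succeq\frac\tau{4N}I$. Take a common model $x^\star\sim\mathcal N(0,\frac{B^2}{4d}I)$. The covariates span at most $(1-\delta)d$ dimensions, so the posterior variance is at least $\delta B^2/4$.

**4.** Put $E=\zeta_\star^2/(6H)$, $t=\tau/4$, $h=\max\{E/B^2,t\}$ and $b=\sqrt{E/h}\le B$. Choose signs $s_m=\pm1$ that sum to zero, with one $s_m=0$ if $M$ is odd. Let $f=\frac1M\sum_ms_m^2\ge\frac23$. Draw $v\sim\mathcal N(0,\frac{t^2}{4d}I_{d-1})$, so that $\|v\|\to t/2$.

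On machine $m$, let

$$\beta_0\sim\mathcal N(0,h),\qquad\beta=\big(\beta_0,\ s_m\beta_0v/h+\sqrt t\,g\big),\qquad y=s_mb\,\beta_0,$$

where $g$ is standard Gaussian. Then

$$A=\operatorname{diag}\Big(h,\ tI+\frac{fvv^\top}h\Big)\succeq tI,\qquad x^\star=\Big(0,\ \frac{fb\,v}{t+f\|v\|^2/h}\Big).$$

When $\|v\|\le t$, the instance is valid, because

$$\|A_m\|\le h+2t\le H,\quad\|A_m-A_l\|\le3t,\quad\|x^\star\|\le b,\quad\|x_m^\star-x^\star\|_{A_m}^2\le6hb^2=\zeta_\star^2/H .$$

The scalar multiplying $v$ in $x^\star$ converges to a constant of order $b/t$. The posterior of $v$ has precision $4d/t^2+(f+o(1))Mn/(ht)$ in each coordinate. Its total variance is therefore of order $\min\{t^2,ht/N\}$. The risk is at least a constant times

$$\min\{tb^2,hb^2/N\}=\min\{tB^2,E/N\}.\qquad∎$$

## B Missing Details from Section 4

All estimates below are uniform over instances. We use Gaussian concentration, Bernstein's inequality, sphere nets and the extreme singular values of Gaussian matrices; see Vershynin (2018).

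### B.1 Useful Facts

**Means are harmless.** Write $\beta=A_m^{1/2}\tilde\beta$, where $\tilde\beta\sim\mathcal N(v,I-vv^\top)$ and $\|v\|\le1$. In a basis whose first vector is parallel to $v$, the whitened data matrix has one column of norm $(1+o(1))\sqrt n$. Its other columns are independent standard Gaussians. The law of its Gram matrix depends on the first column only through its norm. So we can couple

$$\hat A_m=\tfrac1nA_m^{1/2}D_mG_m^\top G_mD_mA_m^{1/2},\qquad\|D_m-I\|\to0\text{ in probability}, \tag{11}$$

where the $G_m$ are independent standard Gaussian matrices. In particular, if $\alpha\ge1+\delta$, then $\hat A_m\asymp A_m$ with high probability.

**The pooled Hessian.** Let $\alpha<1$. For a fixed vector $v$, put $a=v^\top Av$ and $a'=a+\tau\|v\|^2\ge\max_mv^\top A_mv$. By Bernstein's inequality, with probability at least $1-2e^{-3d}$,

$$|v^\top(\hat A-A)v|\lesssim\sqrt{aa'/N}+a'/N .$$

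Let $\rho_0=C_0\tau/N\le\tau$, with $C_0$ large. Union bounds over $\frac14$-nets, in the norms of $A+\rho_0I$ and $A+\lambda I$, show that with high probability

$$\pm(\hat A-A)\preceq\tfrac12(A+\rho_0I),\qquad\pm(\hat A-A)\lesssim N^{-1/2}(A+\lambda I). \tag{12}$$

If $\rho_0=0$, the first net is taken in the range of $A$.

Set $\rho=\rho_0$ if $\alpha<1$ and $\mu<4\rho_0$. Otherwise set $\rho=0$. In every case, $\hat A_\rho\asymp A+\rho I$ with high probability.

**Gradient noise.** The vector $\xi=\hat b-\hat Ax^\star$ has mean zero. Every Gaussian variable $X$ satisfies $\mathbb EX^4\le3(\mathbb EX^2)^2$. With Assumption 3, this gives $\mathbb E\xi\xi^\top\preceq\frac{\sigma^2+3\zeta_\star^2/H}{Mn}A$. So $\xi$ lies in the range of $A$, and

$$\mathbb E\|\xi\|_{A^+}^2\lesssim\mathcal S:=\frac{\sigma^2+\zeta_\star^2/H}N. \tag{13}$$

**Fejér polynomials.** Define $g_k(\sin^2\vartheta)=\big(\frac{\sin k\vartheta}{k\sin\vartheta}\big)^2$. This polynomial has degree $k-1$, and $g_k(0)=1$. On $[0,1]$,

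$$0\le g_k(s)\le\min\Big\{1,\frac1{k^2s}\Big\},\qquad1-g_k(s)\asymp\min\{1,k^2s\}\quad\text{if }k\ge2. \tag{14}$$

For the second estimate, when $k\vartheta\le\pi/2$ use $1-g_k=\frac2{k^2}\sum_{i,j\in[k]}\sin^2((i-j)\vartheta)$. When $\pi/(2k)\le\vartheta\le\pi/2$, we have $k\sin\vartheta\ge\sqrt2$, so $g_k\le\frac12$.

### B.2 Proof of Lemma 1

Let $L=10H/\alpha$, $\Sigma=A_m/L$ and $\hat\Sigma=\hat A_m/L$. Put $t_i=\frac1n\operatorname{Tr}\hat\Sigma^i$ for $i\ge1$. With high probability $\|\hat\Sigma\|\le\frac12$. Since $\hat\Sigma$ has rank at most $n$, it follows that $t_i\le1$.

Define a linear map on polynomials by $\mathsf Nx^j=\sum_{i=1}^jt_ix^{j-i}$. Set

$$f_0=1,\qquad f_{j+1}=x\cdot(I+\mathsf N)^{-1}f_j,\qquad Q_m=\sum_jq_j(L/H)^jf_j(\hat\Sigma).$$

In the norm $|\sum_ic_ix^i|=\sum_i4^i|c_i|$, the map $\mathsf N$ has norm at most $\frac13$. Hence $|f_j|\le6^j$.

For the analysis we may take $D_m=I$ in (11) and replace each $t_i$ by its mean. The $t_i$ concentrate by the Gaussian Poincaré inequality, so these changes move $Q_m$ by $o(1)$ in probability.

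Gaussian integration by parts gives

$$\mathbb E\hat\Sigma^{j+1}=\Sigma\;\mathbb E\Big[\Big(1+\frac jn\Big)\hat\Sigma^j+\sum_{i=1}^jt_i\hat\Sigma^{j-i}\Big].$$

Thus $\mathbb Ef_{j+1}(\hat\Sigma)=\Sigma\,\mathbb Ef_j(\hat\Sigma)+o(1)$ in spectral norm. By induction, $\mathbb EQ_m=q(A_m)+o(1)$.

Put $\Lambda=(60/\alpha)^k\sum_j|q_j|$. On the convex set $\{\|G_m\|\le3\sqrt d\}$ we have $\|\hat\Sigma\|\le1$. On this set, for each unit vector $v$, the map $G_m\mapsto v^\top Q_mv$ is $O(\Lambda/\sqrt d)$-Lipschitz in Frobenius norm. Project each $G_m$ onto this set. The projection changes nothing with high probability, and it changes $\mathbb EQ_m$ by $o(1)$.

The average over machines is then $O(\Lambda/\sqrt{Md})$-Lipschitz in $(G_1,\dots,G_M)$. By Gaussian concentration and a net of $9^d$ unit vectors, its deviation from its mean is $O(\Lambda/\sqrt M)$ with high probability. ∎

### B.3 Proof of Theorem 3

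All expectations are restricted to the high-probability events above. Since $\lambda\ge\tau$, we have $A_m+\lambda I\asymp A+\lambda I$. We first show that

$$Q\asymp(A+\lambda I)^{-1},\qquad\mathbb E\|x_0-x^\star\|_{A+\lambda I}^2\lesssim\lambda B^2+\mathcal S. \tag{15}$$

**Many local samples.** Here $\lambda=\tau$, and $Q_m=(\hat A_m+\tau I)^{-1}\asymp(A+\tau I)^{-1}$. Write $\hat b_m=\hat A_mx_m^\star+\xi_m$ and $e=\frac1M\sum_mx_m^\star-x^\star$. Then

$$x_0-x^\star=e-\frac\tau M\sum_mQ_mx_m^\star+\frac1M\sum_mQ_m\xi_m .$$

We bound the squared $(A+\tau I)$-norm of each term.

- Since $Ae=\frac1M\sum_m(A-A_m)x_m^\star$ and $\|e\|\le2B$, the first term gives at most $6\tau B^2$.
- The second term gives $O(\tau B^2)$.
- Given the covariates, the $\xi_m$ are independent and centered, with covariance at most $\sigma^2\hat A_m/n$. So the third term gives $O(\sigma^2/N)$ in expectation.

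This proves (15), and also the claim about $x_0$ in Theorem 3.

**Few local samples.** For a small constant $c_1$, take

$$k=\max\Big\{2,\Big\lfloor\min\big\{c_1/\theta,\ \sqrt{H/\tau}\big\}\Big\rfloor\Big\},\qquad q(x)=\frac{1-g_k(x/H)}x .$$

Then $H/k^2\asymp\lambda$. By (14), on $[0,H]$ we have $q(x)\asymp1/(x+\lambda)$, and $q(x)\ge c_2/H$ for an absolute constant $c_2$.

Let $\Delta=Q-\frac1M\sum_mq(A_m)$. If $k=2$, then $q=1/H$ and $\Delta=0$. Otherwise $M\ge\alpha^{-k/c_1}$. Since $g_k$ is bounded by one on $[0,1]$, the coefficients of $q$ satisfy $\sum_j|q_j|\le C_1^k/H$ for an absolute constant $C_1$. Because $\alpha\le1-\delta$, Lemma 1 with $c_1$ small enough gives

$$\|\Delta\|\le\frac{c_2}{2kH}.$$

This proves the first part of (15).

Next, $x_0-x^\star=Q\xi-(I-Q\hat A)x^\star$, and

$$I-Q\hat A=\frac1M\sum_m\Big[g_k(A_m/H)+q(A_m)(A_m-A)\Big]-\Delta A-Q(\hat A-A).$$

Multiply on the left by $(A+\lambda I)^{1/2}$. By (14) and (12), the four terms then have norms at most a constant times

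$$\sqrt\lambda,\qquad\tau/\sqrt\lambda,\qquad\sqrt H/k,\qquad\sqrt{H/N}.$$

Each is $O(\sqrt\lambda)$. For the last one, note that $1/\theta=1+\log N/\log(1/\alpha)\lesssim\sqrt N$. Together with (13), this proves (15).

**The iteration.** By (15) and $\hat A_\rho\asymp A+\rho I$, the spectrum of $Q\hat A_\rho$ lies in a known interval $[s_0,s_1]$, with $s_1\asymp1$ and $s_0\asymp\mu/\lambda$. Let $j=\lfloor(R-2)/4\rfloor$. Let $p(s)$ be the product of $g_{j+1}(s/s_1)$ and the degree-$j$ Chebyshev polynomial of $[s_0,s_1]$, normalized so that $p(0)=1$. On this interval,

$$|p(s)|\le1,\qquad s\,p(s)^2\lesssim R^{-2}e^{-cR\sqrt{\mu/\lambda}}.$$

Take $\tilde p(s)=(1-p(s))/s$. Then (3) and (4) use at most $2+4j\le R$ rounds, and

$$\hat x-x^\star=p(Q\hat A_\rho)(x_0-x^\star)+\tilde p(Q\hat A_\rho)\,Q\,(\xi-\rho x^\star).$$

Diagonalizing $Q^{1/2}\hat A_\rho Q^{1/2}$ and $\hat A_\rho^{1/2}Q\hat A_\rho^{1/2}$ gives

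$$\|\hat x-x^\star\|_{\hat A_\rho}\le\max_{s\in[s_0,s_1]}\sqrt s\,|p(s)|\;\|x_0-x^\star\|_{Q^{-1}}+2\,\|\xi-\rho x^\star\|_{\hat A_\rho^+}.$$

Since $A\lesssim\hat A_\rho$, the bounds (13) and (15) yield

$$\mathbb E\|\hat x-x^\star\|_A^2\lesssim\frac{\lambda B^2}{R^2}e^{-cR\sqrt{\mu/\lambda}}+\mathcal S+\rho B^2 ,$$

which is the claimed rate.

**Finite precision.** The algorithm performs a fixed number of linear steps. With high probability, all its matrices and vectors have norms bounded by a constant independent of $d$. Clip the messages and the output at that constant, and round each transmitted coordinate to a multiple of $d^{-2}$. Each message then takes $O(d\log d)$ bits. The rounding and the exceptional events change the risk by $o(1)$. ∎
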